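\documentclass[preprint,11pt]{elsarticle}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\yr}{y_{\rm ref}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ddt}{\tfrac{\mathrm d}{\mathrm dt}}

\begin{document}
\begin{frontmatter}

\title{Runge--Kutta Time-Discretization of Funnel-Controlled Dynamics\\
with Matrix Gain and Arbitrary Relative Degree}
\author{Claude}
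\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the numerical integration of funnel-controlled nonlinear systems of
arbitrary relative degree, without internal dynamics, whose state-dependent
gain matrix has positive definite symmetric part. For a class of Runge--Kutta
methods containing all Radau~IIA methods, the stage equations have a root inside
the funnel for every step size. Every choice of such roots keeps a nodal
distance from the boundary that is independent of the grid. For smooth data,
the $s$-stage Radau~IIA method converges with order $2s-1$ if the feedback is
built from $w/(1-|w|^2)$. For the nonsmooth function $w/(1-|w|)$ and $s\ge2$,
the order is three, which is sharp. The error bounds use a rule for selecting
roots when $s\geq3$ and the gain is not a constant symmetric matrix. They are
uniform in time along exponentially stable solutions. Without any dissipativity
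of the plant, all solutions are shown to be exponentially stable if the
reference has one additional bounded derivative and the funnel radii settle at
successively small values. An example shows that, for a nonsymmetric gain,
dissipativity of the plant alone does not give a uniform bound. The results
extend a first-order theorem of Berger, Gernandt and Mitra for implicit Euler,
scalar gain and relative degree one.
\end{abstract}

\begin{keyword}
Funnel control \sep time discretization \sep Radau IIA methods \sep algebraic
stability \sep relative degree \sep uniform-in-time error
\end{keyword}

\end{frontmatter}

\section{Introduction}\label{sec:intro}

A funnel controller confines the tracking error $e=y-\yr$ of an uncertain system
to a tube of prescribed radius $\psi$,
\[
  |e(t)|<\psi(t)\qquad\forall\,t\geq0,
\]
by means of a gain that blows up at the boundary of the tube. The idea is due to
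Ilchmann, Ryan and Sangwin \cite{IRS}. Designs for higher relative degree are
given in \cite{BR,BLR,BIR}, and \cite{Survey} surveys the field.

The resulting differential equation is defined only inside the funnel, and a
numerical method need not stay there. The closest earlier work on this problem
is that of Berger, Gernandt and Mitra \cite{BGM}, who consider
\begin{equation}\label{eq:prototype}
  \dot y=f(y)+gu,\qquad u=-\frac{e}{\psi-|e|},\qquad g>0.
\end{equation}
They prove that implicit Euler is solvable inside the funnel for each step size
and keeps a nodal margin independent of the step size
\cite[Prop.~12]{BGM}. They also prove a first-order error bound on the whole
half-line, provided that the one-sided Lipschitz constant of $f$ is smaller than
$g/\sup\psi$ \cite[Thm.~16]{BGM}. Among the questions they leave open are
positive definite gain matrices, higher relative degree, methods of higher
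order, and the behavior between grid points.

We address these questions for the systems
\begin{equation}\label{eq:system}
  y^{(r)}=f(x)+G(x)u,\qquad x=(x_1,\dots,x_r)=(y,\dot y,\dots,y^{(r-1)}),
\end{equation}
where $y(t),u(t)\in\R^m$, the maps $f$ and $G$ are locally Lipschitz, and
$G(x)+G(x)^\top$ is positive definite for all $x\in\R^{rm}$. As in \cite{BGM},
the subject is simulation of the closed loop. Sampled-data control of the
continuous-time plant \cite{Lanza} is a different problem.

High order usually conflicts with preserving bounds for all step sizes; see the
first-order barrier of Bolley and Crouzeix \cite{BC}. Known remedies alter the
scheme, for instance by a cut-off \cite{YYZ} or by replacing the stage equations
with a variational inequality \cite{KS}. The latter paper also points out that
stiff accuracy transfers bounds from the stages to the nodes. Here the scheme is
left unchanged, and the margin comes from the singular feedback. We use three
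classical tools: the energy inequality for algebraically stable methods
\cite{BB,Crouzeix}, the coercivity condition from the solvability theory of
implicit methods \cite{CHS,HW}, and the principle that exponential stability of
a solution makes error bounds uniform in time \cite{Stetter,Viswanath}. The
additional work is to bound the feedback independently of the grid, to deal with
its limited smoothness, and to prove stability of the closed loop.

\paragraph{Contributions}
For a class of methods that contains Radau~IIA with any number $s$ of stages,
and hence implicit Euler, we prove the following.
\begin{enumerate}[label=(C\arabic*),leftmargin=*]
\item The stage equations have an admissible root for every step size. All
admissible solutions with the same initial value, on all grids, keep a common
nodal margin (Theorem~\ref{thm:margin}).
\item For smooth data, Radau~IIA has order $2s-1$ for a smooth funnel feedback.
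For the feedback in \eqref{eq:prototype} and its recursive extension, it has
order three if $s\geq2$ (Theorem~\ref{thm:main}). Margin and order carry over to
a dense output. If $s\geq3$ and $G$ is not constant and symmetric, the error
bounds are proved for the root with the smallest stage inputs. Otherwise they
hold for every root.
\item The error bounds are uniform in time under the dissipativity condition of
\cite{BGM}. They are also uniform for every plant \eqref{eq:system} if
$\yr\in W^{r+1,\infty}$ and the funnel radii settle at successively small values
(Theorem~\ref{thm:narrow}). The radii may be arbitrarily large in the transient
phase.
\item Examples show that stiff accuracy is necessary among methods with distinct
nodes in $(0,1]$, that order three is sharp for \eqref{eq:prototype} on uniform
grids, and that \cite[Thm.~16]{BGM} becomes false for nonsymmetric gains, even
if $f=0$.
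\end{enumerate}

\paragraph{Organization}
Section~\ref{sec:system} defines the controller and derives the continuous-time
margin and stability results. Section~\ref{sec:RK} analyzes the discretization.
Section~\ref{sec:examples} contains the examples, and
Section~\ref{sec:conclusion} lists the remaining restrictions.

\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $B$
for the open unit ball of $\R^m$. The symbol $\|\cdot\|_\infty$ denotes the
essential supremum of a function or the maximal absolute row sum of a matrix.
For a square matrix, $G\succeq g$ means $\langle v,Gv\rangle\geq g|v|^2$ for all
$v$. Elements of the Sobolev spaces $W^{k,\infty}$, $k\ge1$, are identified with
their continuous representatives.

\section{System class and continuous-time estimates}\label{sec:system}

Let $\yr\in W^{r,\infty}(\R_{\geq0},\R^m)$ and
$\psi_1,\dots,\psi_r\in W^{1,\infty}(\R_{\geq0},\R)$ with $\inf\psi_j>0$, where
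$\psi_1=\psi$. We say that the \emph{data are smooth} if $f,G,\yr,\psi_j$ are
$C^\infty$ and all derivatives of $\yr$ and $\psi_j$ are bounded. Fix
$\nu\in\{1,2\}$ and define
\[
  \gamma:B\to\R^m,\qquad \gamma(w):=\frac{w}{1-|w|^\nu}.
\]
This map is a $C^1$-diffeomorphism and the gradient of a radial function $\Phi$.
The norm $|\gamma(w)|$ increases strictly with $|w|$. The derivative
\[
  \gamma'(w)=\frac{I}{1-|w|^\nu}+\frac{\nu|w|^{\nu-2}ww^\top}{(1-|w|^\nu)^2}
  \quad(w\neq0),\qquad\gamma'(0)=I,
\]
is symmetric and locally Lipschitz, and $\gamma'\succeq1$. Hence
\begin{equation}\label{eq:monotone}
  \langle\gamma(w)-\gamma(\tilde w),w-\tilde w\rangle\geq|w-\tilde w|^2
  \qquad\forall\,w,\tilde w\in B.
\end{equation}

We use a recursive controller of the type introduced in \cite{BR,BIR}. With
$v_0:=0$, it reads
\begin{equation}\label{eq:controller}
  z_j:=x_j-\yr^{(j-1)}(t)+v_{j-1},\quad
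  w_j:=\frac{z_j}{\psi_j(t)},\quad v_j:=\gamma(w_j)\quad(1\le j\le r),
  \qquad u:=-v_r.
\end{equation}
For $r=\nu=1$ this is the feedback in \eqref{eq:prototype}. A pair $(x,t)$ is
\emph{admissible} if $w_1,\dots,w_r\in B$. On the relatively open set of
admissible pairs, the closed loop is
\begin{equation}\label{eq:closed}
  \dot x=F(x,t):=\bigl(x_2,\dots,x_r,\;f(x)-G(x)v_r\bigr).
\end{equation}
We measure the distance from the boundary with the sets
\[
  \K_U:=\{(x,t)\text{ admissible}\mid |v_j|\leq U\text{ for }j=1,\dots,r\},
  \qquad U\geq0.
\]
Since $1-|w|^\nu\leq\nu(1-|w|)$, every point of $\K_U$ satisfies
\begin{equation}\label{eq:gap}
  \psi_j(t)-|z_j|\geq\frac{\psi_j(t)}{1+\nu U},\qquad j=1,\dots,r.
\end{equation}
For $j=1$ this is a margin for the tracking error $z_1=e$.

\begin{lemma}[Bounds away from the boundary]\label{lem:tube}
Let $U\geq0$. On $\K_U$, the functions $x,z_j,w_j,v_j,F$ of $(x,t)$ are bounded
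and Lipschitz, and $x$ is a Lipschitz function of $(z_1,\dots,z_r,t)$. There is
$\varrho>0$ such that every point of $\R^{rm}\times\R_{\geq0}$ within distance
$\varrho$ of $\K_U$ lies in $\K_{U+1}$.
\end{lemma}

\begin{proof}
The sets $\{|\gamma|\leq U\}$ and $\{|\gamma|\leq U+1\}$ are concentric closed
balls of different radii below one, and $\gamma$ is Lipschitz on them. The
functions $\psi_j$, $1/\psi_j$ and $\yr^{(j-1)}$ are bounded and Lipschitz. All
claims follow by induction on $j$ from \eqref{eq:controller} and its inverse
\begin{equation}\label{eq:inverse}
  x_j=\psi_j(t)w_j+\yr^{(j-1)}(t)-v_{j-1}.
\end{equation}
For the last claim, note that a small change of $x$, $t$ and $v_{j-1}$ changes
$w_j$ by a uniformly small amount, so that $w_j$ stays in the larger ball.
\end{proof}

The next result is of a well-known kind \cite{BR,BIR}. We include the proof
because its estimates are used again.

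\begin{theorem}[Continuous-time funnel margin]\label{thm:continuous}
For every $U_0\geq0$ there is $U\geq U_0$ such that, for each initial pair
$(x(t_0),t_0)\in\K_{U_0}$, equation \eqref{eq:closed} has a unique solution on
$[t_0,\infty)$, and its graph lies in $\K_U$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:tube} there is a unique maximal solution. Along it, put
\[
  Q_j:=z_{j+1}+\dot v_{j-1},\quad G_j:=I\quad(j<r),\qquad
  Q_r:=f(x)-\yr^{(r)}+\dot v_{r-1},\quad G_r:=G(x).
\]
Then, almost everywhere,
\begin{equation}\label{eq:levels}
  \dot z_j=Q_j-G_jv_j,\qquad \psi_j\dot w_j=Q_j-\dot\psi_jw_j-G_jv_j.
\end{equation}
Suppose that $|Q_j|+|\dot\psi_j|\leq M$ and $G_j\succeq g>0$ from a time $t_1$
on. As $v_j$ is a positive multiple of $w_j$, we get
$\psi_j\ddt|w_j|\leq M-g|v_j|$ almost everywhere on $\{w_j\neq0\}$. Therefore
\begin{equation}\label{eq:barrier}
  |v_j(t)|\leq\max\{|v_j(t_1)|,M/g\}\quad(t\geq t_1),\qquad
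  \limsup_{t\to\infty}|v_j(t)|\leq M/g,
\end{equation}
where the second bound applies to global solutions.

Assume inductively that $v_0,\dots,v_{j-1}$ and $\dot v_{j-1}$ are bounded in
terms of $U_0$ and the data. If $j=r$, then $x$ stays in a compact set by
\eqref{eq:inverse}. In every case, suitable $M$ and $g$ exist with $t_1=t_0$. So
\eqref{eq:barrier} bounds $v_j$, and \eqref{eq:levels} bounds
$\dot v_j=\gamma'(w_j)\dot w_j$. The graph thus stays in some $\K_U$, and the
solution is global.
\end{proof}

A solution $x$ on $\R_{\geq0}$ is \emph{exponentially stable} if there are
$N,\mu,\rho>0$ with the following property. For every $t_0\geq0$, each solution
$\tilde x$ on $[t_0,\infty)$ with $|\tilde x(t_0)-x(t_0)|\leq\rho$ satisfies
\begin{equation}\label{eq:stable}
  |\tilde x(t)-x(t)|\leq N\ee^{-\mu(t-t_0)}|\tilde x(t_0)-x(t_0)|
  \qquad\forall\,t\geq t_0.
\end{equation}
We give two sufficient conditions. For $r=1$, let $K$ be the closed ball of
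radius $\|\yr\|_\infty+\|\psi\|_\infty$ about the origin.

\begin{assumption}[Dissipativity]\label{ass:diss}
The relative degree is $r=1$, and $G$ is constant and symmetric with smallest
eigenvalue $g$. There is $\ell\in\R$ such that
\[
  \langle x-\tilde x,G^{-1}(f(x)-f(\tilde x))\rangle\leq\ell|x-\tilde x|^2
  \quad\forall\,x,\tilde x\in K,\qquad
  \alpha:=g\bigl(\|\psi\|_\infty^{-1}-\ell\bigr)>0.
\]
\end{assumption}

For $G=gI$ this is exactly \cite[Assumption~3]{BGM}. Put
$\langle\xi,\zeta\rangle_G:=\langle\xi,G^{-1}\zeta\rangle$ and let $|\cdot|_G$
be the associated norm. Assumption~\ref{ass:diss} and \eqref{eq:monotone} give
\begin{equation}\label{eq:dissipative}
  \langle x-\tilde x,F(x,t)-F(\tilde x,t)\rangle_G\leq-\alpha|x-\tilde x|_G^2
\end{equation}
for admissible arguments, so every solution is exponentially stable.

The second condition places no restriction on the plant. We say that $\psi_j$
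\emph{settles at} $\lambda_j>0$ if $\psi_j(t)\to\lambda_j$ and
$\|\dot\psi_j\|_{L^\infty(t,\infty)}\to0$ as $t\to\infty$. The usual
exponentially shrinking funnels have this property.

\begin{theorem}[Stability in eventually narrow funnels]\label{thm:narrow}
Let $\yr\in W^{r+1,\infty}$. There are positive thresholds $\varepsilon_1$,
$\varepsilon_2(\lambda_1),\dots,\varepsilon_r(\lambda_1,\dots,\lambda_{r-1})$,
which otherwise depend only on $f,G,\yr,\nu$, with the following property. If
each $\psi_j$ settles at a value $\lambda_j\leq\varepsilon_j$, then every
solution of \eqref{eq:closed} on $\R_{\geq0}$ is exponentially stable.
\end{theorem}

\begin{proof}
Assume $\lambda_j\leq1$ for all $j$ and fix a solution. We write $C_j$ for
generic constants that depend only on $f,G,\yr,\nu$ and
$\lambda_1,\dots,\lambda_{j-1}$. ``Eventually'' means for almost all
$t\geq t_*$, where $t_*$ may depend on all data and on the solution. Eventually,
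\begin{equation}\label{eq:late}
  \lambda_j/2\leq\psi_j\leq2\lambda_j,\qquad|\dot\psi_j|\leq1,\qquad|z_j|\leq2.
\end{equation}

\emph{Step 1: eventual bounds.}
Repeat the induction in the proof of Theorem~\ref{thm:continuous}, now with the
second bound in \eqref{eq:barrier}. It shows that eventually
\begin{equation}\label{eq:eventual}
  |Q_j|+|v_j|+|\dot z_j|\leq C_j,\qquad|\dot v_{j-1}|\leq C_j,\qquad
  |x|+|\dot x|\leq C_r.
\end{equation}
Hence eventually $G(x)\succeq g$, with $g>0$ depending on the same quantities as
$C_r$. For $j<r$ we have
$\dot v_j=\psi_j^{-1}\gamma'(w_j)(Q_j-\dot\psi_jw_j-v_j)$. Recursively, this
expresses $Q_j$ as a function of $z$, of $\psi_i,\dot\psi_i$ for $i<j$, and, if
$j=r$, of $\yr,\dots,\yr^{(r)}$. Consider the set of arguments on which
\eqref{eq:late} holds and $|v_i|$, $i<j$, exceeds its bound in
\eqref{eq:eventual} by at most one. Since $\gamma'$ is locally Lipschitz, $Q_j$
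is bounded and Lipschitz on this set, with constant $C_j$.

\emph{Step 2: $w_r$ follows a slowly varying curve.}
Let $\bar Q(t)$ be the value of $Q_r$ along the solution with the arguments
$\dot\psi_i$ replaced by zero. By Step~1, $Q_r-\bar Q\to0$. As
$\yr\in W^{r+1,\infty}$, the function $\bar Q$ is eventually bounded and
Lipschitz in $t$ with constant $C_r$. Define
\[
  \bar v:=G(x)^{-1}\bar Q,\qquad\bar w:=\gamma^{-1}(\bar v),\qquad
  H:=\gamma'(\bar w).
\]
Eventually $|\bar v|+|\dot{\bar v}|+|H|+|\dot H|\leq C_r$, and
\eqref{eq:levels} becomes $\psi_r\dot w_r=-G(x)(v_r-\bar v)+o(1)$ as
$t\to\infty$. By \eqref{eq:monotone}, the Bregman distance
$\mathcal E:=\Phi(w_r)-\Phi(\bar w)-\langle\bar v,w_r-\bar w\rangle$ satisfies
\[
  \tfrac12|w_r-\bar w|^2\leq\mathcal E
  \leq\langle v_r-\bar v,w_r-\bar w\rangle\leq|v_r-\bar v|^2.
\]
Eventually, therefore,
\[
  \dot{\mathcal E}
  =\langle v_r-\bar v,\dot w_r\rangle-\langle\dot{\bar v},w_r-\bar w\rangle
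  \leq-\frac{g}{2\lambda_r}\mathcal E+C_r.
\]
It follows that eventually $|w_r-\bar w|\leq C_r\sqrt{\lambda_r}$.

\emph{Step 3: contraction.}
Let $\tilde x$ be another solution and $\delta_j:=\tilde z_j-z_j$. Put
\[
  d_j:=|\delta_j|\quad(j<r),\qquad
  d_r:=\langle\delta_r,H\delta_r\rangle^{1/2},\qquad d:=\max_jd_j.
\]
Then $|\delta_r|\leq d_r\leq|H\delta_r|\leq C_r|\delta_r|$. Choose $\rho_0>0$
such that $t\geq t_*$ and $d\leq\rho_0$ imply $|\tilde v_j-v_j|\leq1$ for all
$j$ and $|\tilde w_r-w_r|\leq\sqrt{\lambda_r}$. We work in this region. For
$j<r$, Step~1, \eqref{eq:levels} and \eqref{eq:monotone} give
\[
  \tfrac12\ddt d_j^2\leq-\psi_j^{-1}d_j^2+C_jd^2.
\]
For $j=r$, write $\tilde v_r-v_r=\psi_r^{-1}\tilde H\delta_r$, where $\tilde H$
is the mean of $\gamma'$ over the segment from $w_r$ to $\tilde w_r$. By Step~2,
$|\tilde H-H|\leq C_r\sqrt{\lambda_r}$. Moreover,
\[
  \dot\delta_r=\bigl[\tilde Q_r-Q_r-(G(\tilde x)-G(x))\tilde v_r\bigr]
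  -\psi_r^{-1}G(x)\tilde H\delta_r,
\]
and the bracket has norm at most $C_rd$. Take the inner product with $H\delta_r$
and use $\langle H\delta_r,G(x)H\delta_r\rangle\geq gd_r^2$ and
$|\dot H|\leq C_r$. This yields
\[
  \tfrac12\ddt d_r^2
  \leq-\psi_r^{-1}\bigl(g-C_r\sqrt{\lambda_r}\bigr)d_r^2+C_rd^2.
\]
Choose $\varepsilon_j\leq1$ so small that $\lambda_j\leq\varepsilon_j$ implies
\[
  \frac1{2\lambda_j}\geq C_j+1\quad(j<r),\qquad
  \frac{g-C_r\sqrt{\lambda_r}}{2\lambda_r}\geq C_r+1.
\]
Almost everywhere, the derivative of $d^2$ equals that of some $d_j^2$ with
$d_j=d$. Thus $\ddt d^2\leq-2d^2$, and a solution that starts with $d<\rho_0$ at
a time $t_0\geq t_*$ stays in the region. With Lemma~\ref{lem:tube} this proves
\eqref{eq:stable} for $t_0\geq t_*$. The interval $[0,t_*]$ is covered by
Lemma~\ref{lem:tube} and Gr\"onwall's inequality, after enlarging $N$ and
reducing $\rho$.
\end{proof}

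\section{Runge--Kutta time discretization}\label{sec:RK}

Consider an $s$-stage Runge--Kutta method of classical order $p\geq1$, with
matrix $A=(a_{il})$, weights $b_i$ and nodes $c_i=\sum_la_{il}$.

\begin{assumption}[Class of methods]\label{ass:RK}
We have $b_i>0$ and $0\leq c_i\leq1$ for all $i$, and the method is
\begin{enumerate}[label=(R\arabic*),leftmargin=*]
\item stiffly accurate: $a_{si}=b_i$ for all $i$, and hence $c_s=1$;
\item algebraically stable: the matrix $(b_ia_{il}+b_la_{li}-b_ib_l)_{i,l}$ is
positive semidefinite;
\item coercive: $A^{-1}=(\bar a_{il})$ exists, and $DA^{-1}\succeq\kappa$ for
some $\kappa>0$ and some positive diagonal matrix $D$.
\end{enumerate}
\end{assumption}

This assumption is in force throughout the section. For every $s\geq1$, the
Radau~IIA method satisfies it and has order $p=2s-1$ and stage order $s$
\cite[Sects.~IV.5, IV.12, IV.14]{HW}. The case $s=1$ is implicit Euler. In any
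inner product, (R1) and (R2) give the energy inequality \cite{BB,Crouzeix}
\begin{equation}\label{eq:energy}
  \xi^i=\xi+\sum_la_{il}S^l\quad(1\leq i\leq s)
  \quad\Longrightarrow\quad
  |\xi^s|^2\leq|\xi|^2+2\sum_ib_i\langle\xi^i,S^i\rangle.
\end{equation}
Indeed, the right side minus the left side equals
$\sum_{i,l}(b_ia_{il}+b_la_{li}-b_ib_l)\langle S^i,S^l\rangle$.

A step of length $h$ from $(x,t)$ is defined by
\begin{equation}\label{eq:RK}
  X^i=x+h\sum_{l=1}^sa_{il}F(X^l,\tau_l),\qquad\tau_i:=t+c_ih,\qquad x^+:=X^s.
\end{equation}
An \emph{admissible root} is a solution of \eqref{eq:RK} for which all
$(X^i,\tau_i)$ are admissible. We write $W_j^i,V_j^i$ for the values of
$w_j,v_j$ at $(X^i,\tau_i)$.

A \emph{grid} is any sequence $0=t_0<t_1<\cdots$ tending to infinity, with steps
$h_k:=t_{k+1}-t_k$. An \emph{admissible solution} $(x^k)$ arises from an
admissible pair $(x^0,0)$ by choosing an admissible root in each step. Its
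inputs are $u^k:=-v_r(x^k,t_k)$.

\subsection{Admissibility and funnel margin}

By \eqref{eq:inverse}, the $j$-th block of $F(X^i,\tau_i)$ equals
$\phi_j^i-G_j^iV_j^i$, where
\begin{equation}\label{eq:phi}
  \phi_j^i:=\psi_{j+1}(\tau_i)W_{j+1}^i+\yr^{(j)}(\tau_i),\quad G_j^i:=I
  \quad(j<r),\qquad\phi_r^i:=f(X^i),\quad G_r^i:=G(X^i).
\end{equation}
Hence \eqref{eq:RK} is equivalent to
\begin{equation}\label{eq:RK-V}
  G_j^iV_j^i=\phi_j^i-\frac1h\sum_l\bar a_{il}(X_j^l-x_j)
  \qquad\forall\,i,j.
\end{equation}

\begin{proposition}[Admissible solvability and contractivity]\label{prop:exist}
For all $x\in\R^{rm}$, $t\geq0$ and $h>0$, the set of admissible roots of
\eqref{eq:RK} is nonempty and compact. Under Assumption~\ref{ass:diss} the
admissible root is unique, and steps of length $h$ from $(x,t)$ and
$(\tilde x,t)$ satisfy
\[
  |x^+-\tilde x^+|_G\leq(1+2b_s\alpha h)^{-1/2}|x-\tilde x|_G.
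\]
\end{proposition}

\begin{proof}
Let $W=(W_j^i)\in\overline B^{\,sr}$ be arbitrary and put $V_0^i:=0$. For
$j=1,\dots,r$ in turn, set
\[
  X_j^i:=\psi_j(\tau_i)W_j^i+\yr^{(j-1)}(\tau_i)-V_{j-1}^i
\]
and then define $V_j^i$ by \eqref{eq:phi} and \eqref{eq:RK-V}. The map
$W\mapsto(\gamma^{-1}(V_j^i))$ is continuous from $\overline B^{\,sr}$ into
$B^{sr}$, and its fixed points correspond exactly to the admissible roots. The
set of fixed points is closed, and it is nonempty by Brouwer's theorem.

Under Assumption~\ref{ass:diss}, apply \eqref{eq:energy} to the difference of
two steps and use \eqref{eq:dissipative}. This gives
\[
  |x^+-\tilde x^+|_G^2+2\alpha h\sum_ib_i|X^i-\tilde X^i|_G^2
  \leq|x-\tilde x|_G^2.
\]
Taking $x=\tilde x$ proves uniqueness. Keeping only the term $i=s$ proves the
contraction estimate.
\end{proof}

\begin{lemma}[Small steps]\label{lem:small}
For every $U\geq0$ there are $\bar h(U)\in(0,1]$ and $L>0$ with the following
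property. For $(x,t)\in\K_U$ and $h\leq\bar h(U)$, there is exactly one root of
\eqref{eq:RK} with all stages in $\K_{U+1}$, called the local root. The local
roots for $(x,t),(\tilde x,t)\in\K_U$ satisfy
$|x^+-\tilde x^+|\leq(1+Lh)|x-\tilde x|$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:tube}, for small $h$ the right side of \eqref{eq:RK} is a
contraction of the set $\{\max_i|X^i-x|\leq\varrho/2\}$, on which all stages lie
in $\K_{U+1}$. Let $L_F$ be the Lipschitz constant of $F$ on $\K_{U+1}$. Any two
roots with stages in this set satisfy
\[
  (1-hL_F\|A\|_\infty)\max_i|X^i-\tilde X^i|\leq|x-\tilde x|.
\]
The remaining claims follow once $hL_F\|A\|_\infty\leq1/2$.
\end{proof}

The next lemma is the main step toward the margin. In the energy inequality, a
large input at the last stage outweighs the contributions of all other stages,
whatever the step size.

\begin{lemma}[One level of the recursion]\label{lem:level}
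Let $\sigma>0$, $w,W^i\in B$ and $V^i=\gamma(W^i)$. Suppose that
\begin{equation}\label{eq:onelevel}
  W^i=w+\sigma\sum_la_{il}(P^l-G^lV^l),\qquad i=1,\dots,s,
\end{equation}
where $|P^i|\leq M$, $G^i\succeq g>0$ and $|G^i|\leq\bar g$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $|V^s|\leq\max\{|\gamma(w)|,\,M/(b_sg)\}$.
\item If $s\leq2$, or if all $G^i$ equal one symmetric matrix, then
$\max_i|V^i|\leq C(M+|\gamma(w)|)$. Here $C$ depends only on $g$, $\bar g$ and
the method.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $V^i$ is a positive multiple of $W^i$, inequality \eqref{eq:energy} gives
\[
  |W^s|^2-|w|^2\leq2\sigma\sum_ib_i|W^i|\bigl(M-g|V^i|\bigr).
\]
Suppose that $|V^s|>M/(b_sg)$. A summand with $i<s$ can be positive only if
$|V^i|<M/g<|V^s|$, and in that case $|W^i|\leq|W^s|$. So each such summand is at
most $b_iM|W^s|$. Since $\sum_ib_i=1$,
\[
  |W^s|^2-|w|^2\leq2\sigma|W^s|\bigl(M-b_sg|V^s|\bigr)<0.
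\]
Hence $|V^s|<|\gamma(w)|$.

(b) First let $G^i=G=G^\top$ for all $i$. Put $\Delta^i:=W^i-w$ and
$S^i:=P^i-GV^i$, so that $\sigma S^i=\sum_l\bar a_{il}\Delta^l$. By (R3) and
then \eqref{eq:monotone},
\[
  \frac{\kappa}{\bar g}\sum_i|\Delta^i|^2
  \leq\sigma\sum_iD_{ii}\langle\Delta^i,G^{-1}S^i\rangle
  \leq\sigma\sum_iD_{ii}\langle\Delta^i,G^{-1}P^i-\gamma(w)\rangle.
\]
Thus $|\Delta^i|\leq C\sigma(M+|\gamma(w)|)$. It follows that
$|S^i|\leq C(M+|\gamma(w)|)$, and a bound of the same form holds for
$V^i=G^{-1}(P^i-S^i)$.

The case $s=1$ follows from (a). Let $s=2$. Condition (R3) makes $DA+A^\top D$
positive definite, so $a_{11}>0$. The first equation in \eqref{eq:onelevel} is
\[
  W^1=w+\sigma a_{11}(\tilde P-G^1V^1),\qquad
  \tilde P:=P^1+\frac{a_{12}}{a_{11}}(P^2-G^2V^2).
\]
Part (a) bounds $V^2$, and hence $\tilde P$. Part (a) for the implicit Euler
method then bounds $V^1$.
\end{proof}

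For the cases not covered by part (b) we use the following rule.
\begin{quote}
\emph{Selection rule.} If $s\leq2$, or if $G$ is constant and symmetric, take
any admissible root. Otherwise take an admissible root that minimizes
$\max_i|V_r^i|$.
\end{quote}
A minimizer exists by Proposition~\ref{prop:exist}.

\begin{theorem}[Grid-independent funnel margin]\label{thm:margin}
For each admissible $(x^0,0)$ there is $U\geq0$ such that every admissible
solution starting at $x^0$, on every grid, satisfies
\[
  (x^k,t_k)\in\K_U\qquad\forall\,k\in\N_0.
\]
In particular, it keeps the margin \eqref{eq:gap}. Under the selection rule, all
stages lie in $\K_U$ as well. If $r=1$, and $|f|\leq M_f$ and $G\succeq g>0$ on
$K$, then every admissible solution satisfies
\begin{equation}\label{eq:explicit}
  |u^k|\leq\max\left\{|u^0|,\;
  \frac{M_f+\|A^{-1}\|_\infty\bigl(\|\dot y_{\rm ref}\|_\infty
  +\|\dot\psi\|_\infty\bigr)}{b_sg}\right\}.
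\end{equation}
\end{theorem}

\begin{proof}
All constants below are independent of the grid, of the step and of the chosen
roots. In a step of length $h$ from $(x,t)=(x^k,t_k)$, let $w_j,v_j$ denote the
values at $(x,t)$. We prove by induction on $j=0,\dots,r-1$ that there are
$U_j,\Lambda_j$ such that, in every step,
\begin{equation}\label{eq:induction}
  |v_j|\leq U_j,\qquad|V_j^i|\leq U_j,\qquad|V_j^i-v_j|\leq\Lambda_jh.
\end{equation}
For $j=0$ this holds with $U_0=\Lambda_0=0$.

Let $1\leq j\leq r$ and assume \eqref{eq:induction} at all lower levels. By
\eqref{eq:inverse},
\[
  X_j^i-x_j=\psi_j(t)(W_j^i-w_j)+hR^i,
\]
where
\[
  hR^i:=\bigl(\psi_j(\tau_i)-\psi_j(t)\bigr)W_j^i
  +\yr^{(j-1)}(\tau_i)-\yr^{(j-1)}(t)-(V_{j-1}^i-v_{j-1}).
\]
Thus $|R^i|\leq\|\dot\psi_j\|_\infty+\|\yr^{(j)}\|_\infty+\Lambda_{j-1}$. The
$j$-th block of \eqref{eq:RK} takes the form \eqref{eq:onelevel} with
\[
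  \sigma=\frac h{\psi_j(t)},\qquad G^i=G_j^i,\qquad
  P^i=\phi_j^i-\sum_l\bar a_{il}R^l.
\]
For $j<r$, the vectors $\phi_j^i$ are bounded because $|W_{j+1}^i|<1$. For
$j=r$, the induction hypothesis and \eqref{eq:inverse} confine $x$ and all $X^i$
to a fixed compact set. In both cases there are constants such that
$|P^i|\leq M_j$, $G_j^i\succeq g_j>0$ and $|G_j^i|\leq\bar g_j$. Since $V_j^s$
is the next nodal value of $v_j$, Lemma~\ref{lem:level}(a) and induction on $k$
give
\begin{equation}\label{eq:nodal}
  |v_j(x^k,t_k)|\leq\max\{|v_j(x^0,0)|,\,M_j/(b_sg_j)\}
  \qquad\forall\,k\in\N_0.
\end{equation}

If $j<r$, then $G_j^i=I$, and Lemma~\ref{lem:level}(b) bounds all $V_j^i$.
Equation \eqref{eq:onelevel} then gives $|W_j^i-w_j|\leq Ch/\inf\psi_j$. As
$\gamma$ is Lipschitz on $\{|\gamma|\leq U_j\}$, we obtain \eqref{eq:induction}
at level $j$. This completes the induction. Hence \eqref{eq:nodal} holds for all
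$j\leq r$, and the nodal values lie in some $\K_{U'}$. For $r=1$,
\eqref{eq:nodal} is \eqref{eq:explicit}.

It remains to bound $V_r^i$ under the selection rule. If $s\leq2$, or if $G$ is
constant and symmetric, Lemma~\ref{lem:level}(b) applies. Otherwise we
distinguish two cases. If $h\leq\bar h(U')$, the local root has
$|V_r^i|\leq U'+1$, so the minimizing root has this bound too. If
$h>\bar h(U')$, the right side of \eqref{eq:RK-V} for $j=r$ is bounded, and
hence so is $V_r^i$.
\end{proof}

\subsection{Convergence}

Let $q$ be any of the following exponents whose conditions are met:
\begin{equation}\label{eq:q}
  q=\begin{cases}
  1&\text{without further conditions},\\
  p&\text{if the data are smooth and }\nu=2,\\
  3&\text{if the data are smooth, }\nu=1,\ p\geq3
     \text{ and }\sum_la_{il}c_l=c_i^2/2\text{ for all }i.
  \end{cases}
\end{equation}
The conditions on the method in the last line hold for Radau~IIA with $s\geq2$.

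For $\nu=1$, the map $\gamma$ is not twice differentiable at the origin. The
curves $w_j$ may hit the origin, or pass close to it, arbitrarily often, so the
classical error bound does not apply. To handle this, let $J$ be a bounded open
interval and define
\[
  \mathcal B(J):=\{w\in W^{2,\infty}(J)\mid\ddot w\text{ has bounded variation}\},
\]
with norm $\|w\|_{W^{2,\infty}}+\operatorname{Var}(\ddot w;J)$. By the product
and chain rules, products and compositions with smooth maps take bounded subsets
of $\mathcal B(J)$ to bounded subsets.

\begin{lemma}[Regularity of the nonsmooth term]\label{lem:BV}
The map $w\mapsto|w|w$ takes bounded subsets of $\mathcal B(J)$ to bounded
subsets of $\mathcal B(J)$.
\end{lemma}

\begin{proof}
First let $w$ be smooth and without zeros on $\overline J$, and put $\eta:=|w|$.
Then $|\dot\eta|\leq|\dot w|$. Differentiating $\eta^2=|w|^2$ gives
\[
  \eta\ddot\eta=|\dot w|^2-\dot\eta^2+\langle w,\ddot w\rangle,\qquad
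  \eta\,\eta^{(3)}=\langle w,w^{(3)}\rangle+3\langle\dot w,\ddot w\rangle
  -3\dot\eta\ddot\eta.
\]
The first identity bounds $\eta\ddot\eta$, and hence
$\|\eta w\|_{W^{2,\infty}}$, in terms of $\|w\|_{W^{2,\infty}}$. It also shows
that $\ddot\eta\geq-|\ddot w|$. Therefore
\[
  \int_J|\ddot\eta|\leq\int_J\bigl(\ddot\eta+2|\ddot w|\bigr)
  \leq2\|\dot w\|_\infty+2\int_J|\ddot w|.
\]
The second identity and Leibniz' rule give
\[
  |(\eta w)^{(3)}|\leq2|w||w^{(3)}|+6|\dot w|\bigl(|\ddot w|+|\ddot\eta|\bigr).
\]
Integration bounds $\eta w$ in $\mathcal B(J)$. No lower bound on $\eta$ has
been used.

For general $w\in\mathcal B(J)$, extend $w$ by its one-sided quadratic Taylor
polynomials, mollify at scale $1/n$, and append the constant coordinate $1/n$.
This produces smooth curves $w_n$ in $\R^{m+1}$ without zeros. They are bounded
in $\mathcal B(J)$ in terms of the norm of $w$, and they converge uniformly to
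$(w,0)$. The claim follows because the norm of $\mathcal B(J)$ is lower
semicontinuous under uniform convergence.
\end{proof}

From now on, $h:=\sup_kh_k$ denotes the mesh size of a grid and is assumed
finite.

\begin{lemma}[Accumulated local error]\label{lem:local}
For all $U\geq0$ and $T>0$ there is $C>0$ with the following property. Let
$h\leq\bar h(U)$ and $n\in\N_0$, and let $x$ be a solution of \eqref{eq:closed}
on $[t_n,\infty)$ with graph in $\K_U$. Let $\ell_k:=|x^+-x(t_{k+1})|$, where
$x^+$ is given by the local root for the step from $(x(t_k),t_k)$. Then
\[
  \sum_{k:\;t_n\leq t_k<t_n+T}\ell_k\leq Ch^q.
\]
\end{lemma}

\begin{proof}
The steps in the sum have total length at most $T+1$.

For $q=1$, Lemma~\ref{lem:tube} gives $|F(X^i,\tau_i)-F(x(t),t)|\leq Ch_k$ for
$t\in[t_k,t_{k+1}]$. Since $\sum_ib_i=1$, it follows that $\ell_k\leq Ch_k^2$.

For smooth data and $\nu=2$, the field $F$ is smooth, and each of its
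derivatives is bounded on $\K_{U+1}$. The classical local error bound for a
method of order $p$ \cite[Sects.~II.3, II.7]{HNW} gives
$\ell_k\leq Ch_k^{p+1}$, with $C$ determined by finitely many of these bounds.

Now consider the last case in \eqref{eq:q}, and let $J:=(t_n,t_n+T+1)$. All
bounds below depend only on $U$, $T$, the data and the method. By
Lemma~\ref{lem:tube}, $x$ is bounded in $W^{2,\infty}(J)$. As $\gamma'$ is
locally Lipschitz, $w_1,v_1,\dots,w_r,v_r$ and $\dot x$ are then bounded in
$W^{2,\infty}(J)$ too. In particular, $x$ is bounded in $\mathcal B(J)$. We now
use
\[
  \gamma(w)=\frac{w+|w|w}{1-|w|^2}
\]
and Lemma~\ref{lem:BV} at each level of \eqref{eq:controller}. This bounds
$w_1,v_1,\dots,w_r,v_r$, and finally $\dot x$, in $\mathcal B(J)$.

Since $\sum_la_{il}c_l=c_i^2/2$ and $x$ is bounded in $W^{3,\infty}(J)$,
Taylor's formula gives
\[
  \Bigl|x(\tau_i)-x(t_k)-h_k\sum_la_{il}\dot x(\tau_l)\Bigr|\leq Ch_k^3.
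\]
Subtracting \eqref{eq:RK} and using $h_kL_F\|A\|_\infty\leq1/2$, we obtain
$|X^i-x(\tau_i)|\leq Ch_k^3$. Consequently,
\[
  \ell_k\leq Ch_k^4
  +\Bigl|h_k\sum_ib_i\dot x(\tau_i)-\int_{t_k}^{t_{k+1}}\dot x\Bigr|.
\]
The quadrature rule is exact for quadratic polynomials because $p\geq3$. On
$J_k:=(t_k,t_{k+1})$, the function $\dot x$ differs from its one-sided quadratic
Taylor polynomial at $t_k$ by at most $h_k^2\operatorname{Var}(x^{(3)};J_k)$.
Hence
\[
  \ell_k\leq Ch_k^4+2h_k^3\operatorname{Var}(x^{(3)};J_k).
\]
The variations sum to at most $\operatorname{Var}(x^{(3)};J)\leq C$.
\end{proof}

\begin{theorem}[Finite-horizon and uniform-in-time error]\label{thm:main}
Let $x$ be a solution of \eqref{eq:closed} on $\R_{\geq0}$ with input $u$. Let
the method satisfy Assumption~\ref{ass:RK}, and let $q$ be as in \eqref{eq:q}.
For every $T>0$ there is $C>0$ such that, on every grid, each admissible
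solution with $x^0=x(0)$ that follows the selection rule satisfies
\begin{equation}\label{eq:error}
  |x^k-x(t_k)|+|u^k-u(t_k)|\leq Ch^q\qquad(t_k\leq T).
\end{equation}
If $x$ is exponentially stable, then \eqref{eq:error} holds for all $k\in\N_0$
with one constant $C$. This is the case under Assumption~\ref{ass:diss}, and
also under the hypotheses of Theorem~\ref{thm:narrow}.
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:margin}, all numerical nodes and stages lie in a fixed set
$\K_{U_0}$. By Theorem~\ref{thm:continuous}, all exact solutions that start in
$\K_{U_0}$ stay in some $\K_U\supseteq\K_{U_0}$. As $v_r$ is Lipschitz on
$\K_U$, it suffices to estimate $E_k:=|x^k-x(t_k)|$. These errors are bounded
independently of the grid, so we may assume that $h$ is below any fixed positive
number.

Let $h\leq\bar h(U)$. Then every step uses the local root. Let $x_{[n]}$ be the
exact solution through $(x^n,t_n)$, and let $\ell_k$ be its local errors.
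Lemma~\ref{lem:small} gives
\[
  |x^{k+1}-x_{[n]}(t_{k+1})|\leq(1+Lh_k)|x^k-x_{[n]}(t_k)|+\ell_k
  \qquad(k\geq n).
\]
With Lemma~\ref{lem:local} we obtain
\begin{equation}\label{eq:window}
  |x^k-x_{[n]}(t_k)|\leq C(T)h^q\qquad(0\leq t_k-t_n\leq T),
\end{equation}
where $C(T)$ does not depend on $n$. The case $n=0$ proves \eqref{eq:error}.

Now assume \eqref{eq:stable}. We restart \eqref{eq:window} on successive time
windows, which is a standard argument; compare \cite{Stetter,Viswanath}. Choose
$T_0>0$ with $N\ee^{-\mu T_0}\leq1/2$, put $C_*:=C(T_0+1)$, and assume
$2C_*h^q\leq\rho$. If $E_n\leq2C_*h^q$, then
\[
  E_k\leq C_*h^q+N\ee^{-\mu(t_k-t_n)}E_n\leq(1+2N)C_*h^q
  \qquad(0\leq t_k-t_n\leq T_0+1).
\]
Since $h\leq1$, the first node with $t_k\geq t_n+T_0$ lies in this range. At
that node the first inequality gives $E_k\leq2C_*h^q$ again. Starting from
$E_0=0$, induction over the windows proves the uniform bound.
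\end{proof}

Because the grid is arbitrary, the estimates extend to all times. For
$t\in(t_k,t_{k+1})$, let $x_h(t)$ be the result of one step of length $t-t_k$
from $(x^k,t_k)$ under the selection rule. Put $x_h(t_k):=x^k$.

\begin{corollary}[Estimates between grid points]\label{cor:dense}
In the setting of Theorem~\ref{thm:main}, we have $(x_h(t),t)\in\K_U$ for all
$t\geq0$, with $U$ from Theorem~\ref{thm:margin}. Moreover,
$|x_h(t)-x(t)|\leq Ch^q$ for $t\leq T$, and for all $t\geq0$ if $x$ is
exponentially stable. The constants are those of Theorem~\ref{thm:main}.
\end{corollary}

\begin{proof}
The value $x_h(t)$ is a nodal value for the grid
$t_0,\dots,t_k,t,t+h,t+2h,\dots$, which has mesh size $h$.
\end{proof}

\begin{remark}[Comparison with implicit Euler]
For \eqref{eq:prototype} and $s=q=1$, Theorem~\ref{thm:main} recovers
\cite[Thm.~16]{BGM} up to the value of the constant. Under the same
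dissipativity condition and for smooth data, the two-stage Radau~IIA method
improves the uniform bound from $O(h)$ to $O(h^3)$. It remains uniquely
solvable, contractive and funnel preserving for every step size. Also, the
condition in \cite{BGM} involves $\sup\psi$, whereas Theorem~\ref{thm:narrow}
requires smallness only of the limiting radii.
\end{remark}

\section{Examples}\label{sec:examples}

The following three examples mark the limits of the results. All of them have
$r=\nu=1$, $f=0$ and $\psi\equiv1$, and their data are smooth.

In the first two, $m=1$ and $G=1$, so Assumption~\ref{ass:diss} holds. There we
drop Assumption~\ref{ass:RK} and use the general update
$y^+=y+h\sum_ib_iF(Y^i,\tau_i)$, where $Y^i$ are the stages.

\begin{proposition}[Stiff accuracy is necessary]
Consider a method with nodes $0<c_1<\dots<c_s\leq1$ that violates {\rm(R1)}.
Then there are a smooth reference and a step from an admissible pair that has an
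admissible root whose update lies outside the funnel.
\end{proposition}

\begin{proof}
Take $t=0$, $y=0$ and $h=1$. For arbitrary real numbers $V^i$, put
$Y^i:=-\sum_la_{il}V^l$ and $y^+:=-\sum_lb_lV^l$. Choose a smooth, compactly
supported reference with $\yr(0)=0$ and $\yr(c_i)=Y^i-\gamma^{-1}(V^i)$. Then
$(Y^i)$ is an admissible root with update $y^+$. If $c_s<1$, prescribe in
addition $\yr(1)=y^++2$. If $c_s=1$, the failure of (R1) allows us to choose the
$V^i$ so that $|y^+-Y^s|>2$. In both cases $|y^+-\yr(1)|>1$.
\end{proof}

This applies to all Gauss methods, including the implicit midpoint rule.

Loss of order at kinks of a vector field is a familiar effect; see for instance
\cite{GHRS}. For the feedback in \eqref{eq:prototype}, it makes the exponent
$q=3$ sharp.

\begin{proposition}[Order barrier]
Let $\yr(t)=-\sin t$ and $y(0)=-1/4$. For every Runge--Kutta method of classical
order $p\geq3$, applied with local roots on the grids $t_k=kh$,
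\[
  \limsup_{h\to0}\;h^{-3}\max_{t_k\leq1}|y^k-y(t_k)|>0.
\]
\end{proposition}

\begin{proof}
Write $\xi_+:=\max\{\xi,0\}$. The error satisfies $\dot e=\cos t-\gamma(e)$. It
therefore has a first zero $t^*\in(0,\arcsin\frac14]$, and
$\beta:=\dot e(t^*)=\cos t^*>0$. The function
\[
  \mathcal P(\vartheta):=\tfrac13(1-\vartheta)^3-\sum_ib_i(c_i-\vartheta)_+^2
\]
is piecewise a polynomial of exact degree three. So we can fix
$\vartheta\in(0,1)$ with $\mathcal P(\vartheta)\neq0$. Let
$h=t^*/(n+\vartheta)$ with $n\to\infty$, and consider the step from
$(y(t_n),t_n)$.

We split the feedback as
\[
  \gamma(e)=\frac e{1+e}+\frac{2e_+^2}{1-e^2}.
\]
Let $\hat y$ and $\hat y^+$ be the exact and numerical results of the step when
the second term is omitted. That equation is smooth, so
$\hat y^+-\hat y=O(h^4)$.

During the step, $e(t)=\beta(t-t^*)+O(h^2)$, and the stage values of $e$ are
$\beta(c_i-\vartheta)h+O(h^2)$. The omitted term is thus $O(h^2)$, and it
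changes the solution and the stages by $O(h^3)$. Inserting this into the
integral equation and into the update gives
\begin{align*}
  y(t_{n+1})-\hat y&=-\tfrac23\beta^2(1-\vartheta)^3h^3+O(h^4),\\
  y^+-\hat y^+&=-2\beta^2h^3\sum_ib_i(c_i-\vartheta)_+^2+O(h^4).
\end{align*}
The local error is therefore $2\beta^2\mathcal P(\vartheta)h^3+O(h^4)$. Near the
exact solution, the one-step map has Lipschitz constant $1+O(h)$. Hence the
global errors at $t_n$ and $t_{n+1}$ cannot both be $o(h^3)$.
\end{proof}

For the last example, identify $\R^2$ with $\mathbb C$ and let $G$ be
multiplication by $\ee^{\ii\theta}$, where $0<\theta<\pi/2$. Then
$G\succeq g:=\cos\theta$. The one-sided Lipschitz constant of $f=0$ is below
$g/\sup\psi$, as \cite{BGM} requires in the scalar case.

\begin{proposition}[Sharp threshold for a nonsymmetric gain]\label{prop:rotation}
Let $U_\theta:=2\cos\theta/(1-\cos\theta)$.
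\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Every solution with $\|u\|_\infty<U_\theta$ is exponentially stable, so
\eqref{eq:error} holds uniformly in time.
\item For every $U>U_\theta$ there are a smooth periodic reference, a solution
$y$ with $|u|\equiv U$, and $\varepsilon>0$ with the following property. For all
sufficiently small $h$, implicit Euler on the grid $t_k=kh$ with $y^0=y(0)$
satisfies $\sup_k|y^k-y(t_k)|\geq\varepsilon$.
\end{enumerate}
\end{proposition}

\begin{proof}
If $|\gamma(w)|=U$, then $\gamma'(w)$ has the eigenvalues $(1+U)^2$ and $1+U$.
Thus $\gamma'(w)=\kappa_0I+\kappa_1\mathcal R$ with a reflection $\mathcal R$
and
\[
  \kappa_0=\tfrac12(1+U)(2+U),\qquad\kappa_1=\tfrac12(1+U)U.
\]
It follows that $G\gamma'(w)\succeq\kappa_0\cos\theta-\kappa_1$. This number has
the sign of $U_\theta-U$.

(a) Choose $U_1$ with $\|u\|_\infty<U_1<U_\theta$. On the ball
$\{|\gamma|\leq U_1\}$, the map $G\gamma$ is strongly monotone. This ball
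contains a fixed neighborhood of all values of $e$, which gives
\eqref{eq:stable}.

(b) Put
\[
  w_*:=\frac U{1+U},\qquad\omega:=-\kappa_0\sin\theta,\qquad
  Y:=\frac{\ii\ee^{\ii\theta}U}{\omega},\qquad
  \yr(t):=(Y-w_*)\ee^{\ii\omega t}.
\]
Since $\ii\omega Y=-G\gamma(w_*)$, the function $y(t)=Y\ee^{\ii\omega t}$ is a
solution, and $|u|\equiv U$. Write $y^k=(Y+E_k)\ee^{\ii\omega t_k}$, so that
$E_0=0$. Implicit Euler becomes
\[
  Y+E_k=\ee^{\ii\omega h}\bigl(Y+E_{k+1}+hG\gamma(w_*+E_{k+1})\bigr).
\]
Suppose that $\bar E:=\sup_k|E_k|\leq(1-w_*)/2$. We have
$\gamma'(w_*)\zeta=\kappa_0\zeta+\kappa_1\overline\zeta$, so Taylor expansion
gives
\begin{equation}\label{eq:saddle}
  E_k=(I+h\mathcal M)E_{k+1}+\tfrac12\omega^2h^2Y+O\bigl(h(h+\bar E)^2\bigr),
  \qquad
  \mathcal M\zeta:=\kappa_0\cos\theta\;\zeta
  +\kappa_1\ee^{\ii\theta}\overline\zeta.
\end{equation}
The real-linear map $\mathcal M$ has the orthonormal eigenvectors
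$\ee^{\ii\theta/2}$ and $\ii\ee^{\ii\theta/2}$. The eigenvalues are
$\kappa_0\cos\theta+\kappa_1>0$ and $-\mu:=\kappa_0\cos\theta-\kappa_1<0$. Let
$\chi_k$ and $\xi_k$ be the corresponding coordinates of $E_k$.

Solving the first coordinate of \eqref{eq:saddle} forward from $\chi_0=0$ gives
$\chi_k=O(h+\bar E^2)$ uniformly in $k$. The second coordinate reads
\[
  \xi_k=(1-h\mu)\xi_{k+1}+\beta h^2+O\bigl(h(h+\bar E)^2\bigr),\qquad
  \beta:=\tfrac12\omega U\cos(\theta/2)\neq0.
\]
Let $h\mu<1$. As $(\xi_k)$ is bounded, repeated substitution yields
\begin{equation}\label{eq:unstable}
  \xi_k=\beta h/\mu+O\bigl((h+\bar E)^2\bigr)\qquad\forall\,k\in\N_0.
\end{equation}
Hence $\bar E\leq C(h+\bar E^2)$ with $C$ independent of $h$. Put
$\varepsilon:=\min\{1/(2C),(1-w_*)/2\}$. If $\bar E<\varepsilon$, then
$\bar E\leq2Ch$, and \eqref{eq:unstable} gives $0=\xi_0=\beta h/\mu+O(h^2)$.
This is impossible for small $h$.
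\end{proof}

\section{Conclusion}\label{sec:conclusion}

Solvability inside the funnel and a step-size-independent margin are not special
to implicit Euler. They hold for Radau~IIA methods of every order, on arbitrary
grids, for the systems \eqref{eq:system} of any relative degree. With smooth
data and the selection rule, these methods attain their classical order for the
smooth feedback. For the nonsmooth feedback and $s\geq2$, they attain the sharp
order three. The error is uniform in time under dissipativity with a constant
symmetric gain and relative degree one. It is uniform for every plant in the
class when $\yr\in W^{r+1,\infty}$ and the funnels settle at successively small
radii. Proposition~\ref{prop:rotation} shows that, for a nonsymmetric gain,
dissipativity of the plant cannot replace this smallness condition.

Several restrictions remain. Unlike the first-order constants in \cite{BGM}, our
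error constants are not given in closed form, and neither are the thresholds in
Theorem~\ref{thm:narrow}. If $s\geq3$ and the gain is not constant and
symmetric, the nodal margin is proved for all admissible roots, but convergence
is proved only for the selected ones. Corollary~\ref{cor:dense} concerns the
numerical trajectory and makes no claim about a plant driven by a held input.
Internal dynamics, differential-algebraic systems and multistep methods are not
covered.

\end{document}
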